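# Bootstrap mean squared errors in fully nonparametric mixed effects models, with the minimax rate for individual curves

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62G08, 62G09, 62C20

**Keywords:** Mixed effects models; Bootstrap; Mean squared prediction error; Local bandwidth choice; Minimax rates

## Abstract

A closed-form bootstrap is known to estimate the local mean squared error of the population function consistently, in absolute error, when the random effects are linear and the variances are known. We allow the random effects to be arbitrary random functions of a given smoothness $\beta$, leave all covariances unknown, and measure the error in relative terms. The covariates are i.i.d. in dimension $d$, and fourth moments are bounded. For $q$ clusters of comparable size and bandwidths of the usual order, a modified bootstrap is consistent in ratio for a twice continuously differentiable population function. It estimates the mean squared prediction error of an individual curve with relative error $q^{-\beta/(2\beta+d)}(\log q)^{(\beta+d)/(2\beta+d)}$, whether the clusters have two observations or arbitrarily many. With the error variance function unknown, no estimator improves this rate, including its logarithm. The resulting local bandwidth for an individual curve attains the smallest risk among bandwidths of the usual order, up to the same relative error.

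## 1. Introduction

Mixed effects models serve two purposes in longitudinal studies and small area statistics: they describe a population, and they predict its individual members. Kernel versions have been developed for both; see [8,18,12]. In either case the user needs the mean squared error (MSE) of the fit, to report its accuracy and to choose the bandwidth.

We work with the model

$$y_{ij}=m(x_{ij})+v_i(x_{ij})+\varepsilon_{ij},\qquad j=1,\dots,n_i,\quad i=1,\dots,q,\qquad n=\sum_i n_i, \tag{1.1}$$

where $x_{ij}\in[0,1]^d$. The $v_i$ are centered random functions with covariance $\gamma$, and the errors have conditional variance $\sigma^2(x_{ij})$. The targets are the population function $m$ and an individual curve, say $\eta_1=m+v_1$, at a fixed interior point $x$.

González Manteiga, Lombardía, Martínez Miranda and Sperlich [3] proposed a bootstrap estimate $\mathrm{MSE}_*$ that needs no simulation. Their main result, [3, (3.4)], is

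$$\mathrm{MSE}_*(\widehat m_h(x))-\mathrm{MSE}(\widehat m_h(x))\to0\quad\text{in probability}. \tag{1.2}$$

It is proved for linear random effects with known variances. As both terms tend to zero, (1.2) does not by itself control their ratio. The extension to nonparametric random effects, with inference and bandwidth choice for their prediction, is left open in [3, Section 4].

For the population function, consistent variance estimators under cluster sampling have since been given by Shimizu [14] and, for very general designs, by Noack, Olma and Rothe [10]. Prediction errors have been estimated by Hall and Maiti [5] and Opsomer et al. [11] when the cluster effect is a random intercept. For random curves, Golovkine, Klutchnikoff and Patilea [2] learn the local regularity from a sample and use it to smooth new curves. Rates for estimating $\gamma$ itself are given in [1,20,4,17].

These covariance rates do not settle our problem. With about $N$ observations per cluster, the prediction MSE has order $N^{-2\beta/(2\beta+d)}$. For large $N$ this is far smaller than the error $q^{-1/2}$ that an estimate of $\gamma$ incurs even from fully observed curves. We know of no earlier minimax result for estimating the prediction MSE in (1.1).

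Our results are stated in terms of

$$\kappa=2\beta+d,\qquad \rho_q=q^{-\beta/\kappa}(\log q)^{(\beta+d)/\kappa}.$$

They assume i.i.d. covariates with density bounded above and below, bounded fourth moments, and a known smoothness $\beta>0$ of $m$, $v_i$ and $\sigma^2$. Bandwidths range over an interval whose endpoints have bounded ratio.

First, we extend (1.2) to nonparametric random effects with unknown covariances, uniformly in the bandwidth. For twice continuously differentiable $m$, clusters of comparable size and bandwidths up to the MSE-optimal order, the ratio $\mathrm{MSE}_*/\mathrm{MSE}$ tends to one (Theorem 1).

Second, and this is the main result, we treat individual curves. If all cluster sizes are comparable to $N\ge2$ and the bandwidth has order $N^{-1/\kappa}$, the ratio is $1+O_P(\rho_q)$, with no relation required between $N$ and $q$ (Theorem 2). This yields a local bandwidth selector for prediction (Corollary 1).

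Third, we prove that $\rho_q$ is the minimax rate in this setting (Theorem 3). For twice differentiable curves on an interval it equals $q^{-2/5}(\log q)^{3/5}$.

Section 2 defines the estimators. Section 3 presents the bootstrap and the theorems, and Section 4 concludes. The precise hypotheses and all proofs are in the Appendix.

## 2. Estimation and prediction in the nonparametric model

### 2.1. Smoothness and notation

We write $|\cdot|$ for the maximum norm, $|\cdot|_1$ and $|\cdot|_2$ for the $\ell_1$ and $\ell_2$ norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the total variation of a signed measure. We put $g(\mu)=\int g\,d\mu$ and $\gamma(\mu,\mu')=\iint\gamma\,d\mu\,d\mu'$. Constants in $\lesssim$ and $\asymp$ do not depend on the sample sizes.

Let $r=\lceil\beta\rceil-1$, and let $p(u)$ be the vector of monomials of degree at most $r$, beginning with $1$. A function $g$ from $[0,1]^d$ into a Banach space belongs to $\Sigma(\beta,L)$ if, for every $s$, there is a polynomial $g_s$ in $u-s$, of degree at most $r$ and with coefficients of norm at most $L$, such that

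$$\|g(u)-g_s(u)\|\le L|u-s|^\beta\quad\text{for all }u.$$

For $v_i$ the Banach space is $L^4$. Random intercepts and slopes with finite fourth moments qualify for every $\beta$, and Brownian motion qualifies for $\beta=1/2$.

### 2.2. The population function and the individual curves

Let $K_h=h^{-d}K(\cdot/h)$ and $\mathbf D_i=\mathrm{diag}_j\,K_h(x_{ij}-x)$, and let $\mathbf X_i$ have rows $(1,(x_{ij}-x)^t/h)$. For $m(x)$ we take the marginal estimator of [12], which is the one analyzed in [3]:

$$\widehat m_h(x)=\mathbf e_1^t\Big(\sum_i\mathbf X_i^t\mathbf D_i^{1/2}\boldsymbol\Omega_i\mathbf D_i^{1/2}\mathbf X_i\Big)^{-1}\sum_i\mathbf X_i^t\mathbf D_i^{1/2}\boldsymbol\Omega_i\mathbf D_i^{1/2}\mathbf y_i. \tag{2.1}$$

Here $\boldsymbol\Omega_i$ is the inverse of a working covariance, which need not be correct.

For $\eta_1(x)$ we take the local mixed model predictor of Wu and Zhang [18]. With $p_{ij}=p((x_{ij}-x)/h)$ and a positive definite matrix $\boldsymbol\Lambda=\boldsymbol\Lambda_h$, minimize

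$$\sum_i\Big[\sum_jK_h(x_{ij}-x)\{y_{ij}-p_{ij}^t(\theta+b_i)\}^2+b_i^t\boldsymbol\Lambda b_i\Big]$$

over $\theta,b_1,\dots,b_q$, and set

$$\widehat\eta_h(x)=\mathbf e_1^t(\widehat\theta+\widehat b_1). \tag{2.2}$$

For $r=1$, the choice $\boldsymbol\Lambda=\sigma_0^2(\mathbf S\mathbf B\mathbf S)^{-1}$ with $\mathbf S=\mathrm{diag}(1,h,\dots,h)$ gives the predictor [3, (A.12)] with working variances $\sigma_0^2$ and $\mathbf B$. Both (2.1) and (2.2) exist with probability tending to one, and are set to zero otherwise.

### 2.3. A multiscale estimator of the covariance

Choose $N\ge2$ and $Q\ge3$ such that $6Q$ clusters other than the first have at least $N$ observations. Divide them into two training sets of $3Q$ clusters. The following construction is applied to each training set, using the first $N$ observations of its clusters. Put

$$t_j=2^{-j}N^{-1/\kappa},\qquad J_0=\lceil\kappa^{-1}\log_2Q\rceil,\qquad J=\lceil\kappa^{-1}\log_2(Q\log Q)\rceil .$$

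The first $Q$ clusters supply equivalent kernels. For $0\le j\le J_0$ let

$$\varphi_j(s,u)=t_j^{-d}\,1\{|u-s|\le t_j\}\,p((u-s)/t_j),$$

and let $\widehat{\boldsymbol\Gamma}_j(s)$ be the average of $\varphi_j(s,u)p((u-s)/t_j)^t$ over their $QN$ covariates $u$. With $L$ as in Appendix A, set $\lambda=(2L)^{-1}\lambda_{\min}(\int_{[0,1/2]^d}pp^t)$ and

$$k_j(s,u)=\mathbf e_1^t\widehat{\boldsymbol\Gamma}_j(s)^{-1}\varphi_j(s,u)\quad\text{if }\widehat{\boldsymbol\Gamma}_j(s)\succeq\lambda\mathbf I,\qquad k_j(s,u)=0\quad\text{otherwise}.$$

The other $2Q$ clusters are arranged in pairs. For a pair with observations $(x_a,y_a)$ and $(x_a',y_a')$, $a\le N$, define the vector $Z_a(s)$ by

$$Z_{a,j}(s)=2^{-1/2}\{k_j(s,x_a)y_a-k_j(s,x_a')y_a'\},\qquad 0\le j\le J_0 .$$

With $z_{-1}=z'_{-1}=0$ and $j^*=\min(J_0,J-j)$, introduce the symmetric bilinear form

$$\Phi(z,z')=\sum_{\substack{0\le j,l\le J_0\\ j+l\le J}}(z_j-z_{j-1})(z_l'-z_{l-1}')=\sum_{j=0}^{J_0}(z_j-z_{j-1})z'_{j^*}.$$

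Our covariance estimator is

$$\widehat\gamma(s,s')=\frac1Q\sum_{\text{pairs}}\frac1{N(N-1)}\sum_{a\ne b}\Phi(Z_a(s),Z_b(s')). \tag{2.3}$$

Finally, let $\widehat m(s)$ and $\widehat\tau(s)$ be the averages of $k_{J_0}(s,x_{ij})y_{ij}$ and $k_{J_0}(s,x_{ij})y_{ij}^2$ over the $2QN$ paired observations, and put

$$\widehat\sigma^2(s)=\widehat\tau(s)-\widehat m(s)^2-\widehat\gamma(s,s).$$

Several ingredients are borrowed. Omitting the products with $a=b$ is standard [19], and so is sample splitting; see for example [4]. The index set in $\Phi$ is a truncated hyperbolic cross, an idea going back to approximation theory [15] and used in curve estimation in [9]. Cai and Yuan [1] observed that smooth trajectories give the covariance a tensor product smoothness. The additional property we need is an error bound that shrinks with the variance of the contrast being evaluated. This is Lemma 1 in Appendix B.

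## 3. Bootstrap estimation of the mean squared error

Both (2.1) and (2.2) have the form $\sum_{i,j}w_{ij}y_{ij}$, with weights depending only on the covariates $\mathcal X$. Let $\mu_i=\sum_jw_{ij}\delta_{x_{ij}}$, and subtract $\delta_x$ from $\mu_1$ when the target is $\eta_1(x)$. For measures $\mu,\mu'$ with masses $w_j,w_j'$ at $x_{ij}$, write

$$C_i(\mu,\mu')=\gamma(\mu,\mu')+\sum_jw_jw_j'\sigma^2(x_{ij}).$$

For either target, the MSE given $\mathcal X$ is

$$\mathrm{MSE}(h)=B^2+V,\qquad B=\sum_{i,j}w_{ij}m(x_{ij})-m(x),\qquad V=\sum_iC_i(\mu_i,\mu_i). \tag{3.1}$$

We keep the resampling scheme of [3] and change its inputs.

*Step 1.* Give each cluster of the first training set the estimates computed from the second. Give every other cluster those computed from the first. Denote the estimates for cluster $i$ by $\widehat m_i,\widehat\gamma_i,\widehat\sigma_i^2$, and the corresponding version of $C_i$ by $\widehat C_i$.

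*Step 2.* For the target $\eta_1(x)$, take the pilot means $\widetilde m_i=\widehat m_i$. For the target $m(x)$, let every $\widetilde m_i$ be the least squares quadratic fitted to all observations with $|x_{ij}-x|\le h_0$. The pilot bandwidth $h_0$ tends to zero slowly, in the spirit of [6].

*Step 3.* Generate $y_{ij}^*=\widetilde m_i(x_{ij})+v_i^*(x_{ij})+\varepsilon_{ij}^*$ from independent centered components with covariances $\widehat\gamma_i$ and variances $\widehat\sigma_i^2(x_{ij})$. The bootstrap target is $\widetilde m_1(x)$ for $m(x)$, and $\widetilde m_1(x)+v_1^*(x)$ for $\eta_1(x)$.

For both targets the bootstrap MSE has the closed form

$$\mathrm{MSE}_*(h)=B_*^2+V_*,\qquad B_*=\sum_{i,j}w_{ij}\widetilde m_i(x_{ij})-\widetilde m_1(x),\qquad V_*=\sum_i\widehat C_i(\mu_i,\mu_i). \tag{3.2}$$

We take (3.2) as the definition, so Step 3 need not be carried out.

**Remark 1.** The estimates $\widehat\gamma_i$ may be indefinite and $\widehat\sigma_i^2$ may be negative. If actual resamples are wanted, replace their values at the points $x,x_{ij}$ by nonnegative definite matrices and nonnegative variances. Choose these so that the resulting function $V$ is closest to $V_*$ uniformly in $h$, up to a tolerance. The true values are candidates, so the uniform error of $V_*$ is at most doubled, plus the tolerance. With a small enough tolerance all results below remain valid.

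Bandwidths range over $H=[h_1,h_2]$ with $h_2\lesssim h_1$. Let $\mathcal P$ be the class of models satisfying the smoothness, moment and design conditions A1–A3 of Appendix A. The order of the variance of (2.1) is bounded by

$$\omega(h)=\frac1{nh^d}+\frac{\sum_in_i^2}{n^2}.$$

**Theorem 1 (population function).** *Assume A1–A5. In particular, $m$ is twice continuously differentiable near $x$, $Q\to\infty$, $h_1\to0$ and $nh_1^d\to\infty$. Then, for the estimator (2.1),*

$$\sup_{h\in H}|\mathrm{MSE}_*(h)-\mathrm{MSE}(h)|=O_P(\rho_Q\,\omega(h_1))+o_P(h_1^4).$$

*If also $\sum_in_i^2\lesssim n^2/q$ and $h_1^4\lesssim\omega(h_1)$, then $\sup_{h\in H}|\mathrm{MSE}_*(h)/\mathrm{MSE}(h)-1|\to0$ in probability.*

Fourth moments and the smoothness of $\sigma^2$ enter only through the estimation of the covariances. If these are known, as in (1.2), then $V_*=V$.

**Theorem 2 (individual curves).** *Assume A1–A4 and A6. In particular, $N\le n_i\lesssim N$ for an arbitrary sequence $N=N_q\ge2$, and $h_1\asymp h_2\asymp N^{-1/\kappa}$. Then, for the predictor (2.2), as $q\to\infty$,*

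$$\sup_{h\in H}\left|\frac{\mathrm{MSE}_*(h)}{\mathrm{MSE}(h)}-1\right|=O_P(\rho_q).$$

*Moreover, $N^{2\beta/\kappa}\mathrm{MSE}(h)$ and its reciprocal are $O_P(1)$ uniformly in $h\in H$. All these bounds are uniform over $\mathcal P$.*

The lower bound applies to every estimator of the MSE, and to a wider class of predictors than (2.2). Write $w_i=(w_{ij})_j$.

**Theorem 3 (optimality).** *Let $N\le n_i\lesssim N$ with $N=N_q\ge2$. Consider a predictor $\sum w_{ij}y_{ij}$ of $\eta_1(x)$ whose weights depend only on $\mathcal X$. Suppose that, uniformly over $\mathcal P$,*

$$\mathrm{MSE}=O_P(N^{-2\beta/\kappa}),\qquad\sum_{i\ge2}|w_i|_1^2=o_P(1). \tag{3.3}$$

*Then there is $c>0$ such that*

$$\liminf_{q\to\infty}\ \inf_{\widehat R}\ \sup_{P\in\mathcal P}P\left(\left|\frac{\widehat R}{\mathrm{MSE}}-1\right|\ge c\rho_q\right)\ge\frac14,$$

*where $\widehat R$ runs over all statistics. This remains true on the subclass with $m=0$, uniform covariates, and Gaussian effects and errors. Under A4 and A6, the predictor (2.2) satisfies (3.3) for every nonrandom $h\in H$.*

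Thus larger clusters reduce the prediction error, but they do not change the order of the relative accuracy with which it can be estimated.

### 3.1. Local bandwidths for estimation and prediction

Let $\widehat h$ be the smallest minimizer of $\mathrm{MSE}_*$ over $H$. For the individual curve we can control the actual conditional risk of the predictor that uses $\widehat h$.

**Corollary 1.** *Under all the conditions of Theorem 1, $\mathrm{MSE}(\widehat h)/\min_H\mathrm{MSE}\to1$ in probability for the estimator (2.1). Under those of Theorem 2, uniformly over $\mathcal P$,*

$$\frac{E\big[\{\widehat\eta_{\widehat h}(x)-\eta_1(x)\}^2\mid\mathcal X,\mathbf y_2,\dots,\mathbf y_q\big]}{\min_{h\in H}\mathrm{MSE}(h)}=1+O_P(\rho_q).$$

## 4. Conclusions

With a multiscale covariance estimate as input, the bootstrap of [3] extends to nonparametric random effects and unknown covariances, and keeps its closed form for prediction. For clusters of comparable size and bandwidths of the usual order, it estimates the prediction MSE at the minimax relative rate and selects a local bandwidth for each curve.

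Several questions remain. The procedure uses $\beta$ and $L$, and we have not studied adaptation to them or finite sample behavior. The working covariances inside (2.1) and (2.2) may be wrong, but they may not depend on the responses. Optimality is proved only for prediction. The lower bound uses the fact that $\sigma^2(\cdot)$ is an unknown function, so it does not cover errors known to be homoscedastic.

## Appendix

### A.1. Appendix A: hypotheses and auxiliary facts

Fix $\beta>0$ and $L\ge2$. The class $\mathcal P$ is defined by the first three conditions.

**A1.** The pairs $(x_{ij},\varepsilon_{ij})$ are i.i.d. The covariates have a density $f$ on $[0,1]^d$ with $1/L\le f\le L$. Given $x_{ij}$, the error has mean zero, variance $\sigma^2(x_{ij})\ge1/L$ and fourth moment at most $L^4$.

**A2.** The $v_i$ are i.i.d. copies of a centered, jointly measurable process $v$, independent of these pairs. As an $L^4$-valued function, $v\in\Sigma(\beta,L)$. Also $\gamma(x,x)\ge1/L$.

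**A3.** $m,\sigma^2\in\Sigma(\beta,L)$.

The next condition holds, for example, for the product quartic kernel.

**A4.** $K\ge0$ is supported in $[-1,1]^d$, $K(0)>0$, and $K^{1/2}$ is Lipschitz on $\mathbb R^d$.

For the population function we assume the following.

**A5.** The function $m$ is fixed and twice continuously differentiable near $x$. The symmetric matrix $\boldsymbol\Omega_i$ depends only on the covariates of cluster $i$. Its diagonal entries are $\asymp1$ and its other entries are $O(1/n_i)$, uniformly. Further, $Q\to\infty$, $h_1\to0$, $nh_1^d\to\infty$, $h_0\to0$ and $\omega(h_0)=o(h_0^4)$.

By the Sherman–Morrison formula, A5 allows the random intercept covariances used in the proof in [3], provided that all variances are bounded and the error variances are bounded away from zero. A suitable $h_0$ exists whenever $\sum n_i^2/n^2\to0$.

For individual curves we assume the following.

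**A6.** $N\le n_i\lesssim N$, $Q=\lfloor(q-1)/6\rfloor$ and $h_1\asymp h_2\asymp t_0$. The nonrandom symmetric matrix $\boldsymbol\Lambda_h$ is continuously differentiable in $h$, with $\lambda_{\min}(\boldsymbol\Lambda)\gtrsim1$ and $\|\boldsymbol\Lambda\|+\|\dot{\boldsymbol\Lambda}\|\lesssim Nt_0^\beta$.

Here and below a dot denotes $h\,\partial/\partial h$. Since $Nt_0^\beta=t_0^{-\beta-d}$, A6 allows a constant $\boldsymbol\Lambda$ for every $\beta$, and the choice following (2.2) for $1<\beta\le2$.

We use three elementary facts.

*Products.* If $g,g'\in\Sigma(\beta,L')$ in $L^4$, then $gg'\in\Sigma(\beta,CL'^2)$ in $L^2$. To see this, multiply the two expansions and move the monomials of degree at least $r+1\ge\beta$ into the remainder.

*Gram matrices.* Let $X_1,\dots,X_M$ be i.i.d. with density $f$, let $h_2\lesssim h_1\lesssim1$, and let $K\ge0$ be bounded away from zero near the origin. For a monomial vector $p$ of any fixed degree, with probability at least $1-C\exp(-cMh_1^d)$,

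$$\frac1M\sum_{a}K_h(X_a-x)\,(pp^t)\Big(\frac{X_a-x}h\Big)\succeq c\,\mathbf I\quad\text{for all }h\in H. \tag{A.1}$$

Indeed, keep only the points with $|X_a-x|\le c'h_1$, where $c'$ is so small that $K_h\gtrsim h_1^{-d}$ there. Changing $h$ to $h_1$ inside $p$ amounts to multiplication by a diagonal matrix with entries $\asymp1$. What remains is a single random matrix whose mean has smallest eigenvalue $\gtrsim1$. Its summands have size and variance $O(h_1^{-d})$, so Bernstein's inequality applies to each entry.

*Scales.* The definitions give $Nt_0^d=t_0^{-2\beta}$, $Q^{-1/2}\le\rho_Q$, and

$$(QNt_j^d)^{-1/2}\lesssim t_j^\beta\ \ (j\le J_0),\qquad t_{J_0}^\beta\lesssim\rho_Qt_0^\beta,\qquad J2^{-J\beta}\asymp\Big(\frac{J2^{Jd}}Q\Big)^{1/2}\asymp\rho_Q. \tag{A.2}$$

### A.2. Appendix B: accuracy of the covariance estimator

For a nonrandom finite signed measure $\mu$ on $[0,1]^d$, define the norm

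$$[\mu]=\|v(\mu)\|_4+t_0^\beta\|\mu\|.$$

**Lemma 1.** *Under A1–A3, for all $N\ge2$, $Q\ge3$, $\mu$, $\mu'$ and $s$,*

$$\|(\widehat\gamma-\gamma)(\mu,\mu')\|_2\lesssim\rho_Q[\mu][\mu'],\qquad\|(\widehat m-m)(\mu)\|_2\lesssim\rho_Q[\mu],\qquad\|\widehat\sigma^2(s)-\sigma^2(s)\|_1\lesssim\rho_Q.$$

*The constants depend only on $\beta,d,L$.*

**Proof.** Let $\mathcal G$ be generated by the covariates used to construct the $k_j$.

*(a) Approximation.* Let $g$ be a process independent of $\mathcal G$ that belongs to $\Sigma(\beta,C)$ in $L^e$, where $e\in\{2,4\}$. We claim that

$$\Big\|\int k_j(s,u)g(u)f(u)\,du-g(s)\Big\|_e\lesssim t_j^\beta,\qquad0\le j\le J_0. \tag{A.3}$$

Put $\widehat{\boldsymbol\Gamma}=\widehat{\boldsymbol\Gamma}_j(s)$ and $\boldsymbol\Gamma=E\widehat{\boldsymbol\Gamma}$. The part of the window inside $[0,1]^d$ contains a cube of side $t_j/2$ with vertex $s$, so $\boldsymbol\Gamma\succeq2\lambda\mathbf I$. The fourth moment formula for i.i.d. sums and (A.2) give

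$$E\|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma\|^4\lesssim(QNt_j^d)^{-2}+(QNt_j^d)^{-3}\lesssim t_j^{4\beta}.$$

Write $g_s(u)=p((u-s)/t_j)^t\theta$, where the entries of $\theta$ are bounded in $L^e$. We always have $|k_j(s,u)|\lesssim t_j^{-d}1\{|u-s|\le t_j\}$.

If $\widehat{\boldsymbol\Gamma}\succeq\lambda\mathbf I$, the difference in (A.3) equals $\mathbf e_1^t\widehat{\boldsymbol\Gamma}^{-1}(\boldsymbol\Gamma-\widehat{\boldsymbol\Gamma})\theta+\int k_j(g-g_s)f$. Otherwise it equals $-g(s)$, and $\|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma\|\ge\lambda$. In both cases its $L^e$ norm given $\mathcal G$ is $\lesssim t_j^\beta+\|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma\|$. This proves (A.3).

*(b) The conditional mean.* By scaling and polarization it suffices to take $\mu'=\mu$ and $\|\mu\|=1$. Consider one pair of clusters, with effects $v,v'$. Put $\bar v=(v-v')/\sqrt2$ and $Z_a=\int Z_a(s)\,d\mu(s)$. Given $\mathcal G,v,v'$, the vectors $Z_a$ are i.i.d. The function $m$ cancels from their mean $\pi$, which has entries

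$$\pi_j=\iint k_j(s,u)\bar v(u)f(u)\,du\,d\mu(s).$$

By (A.3) and Minkowski's inequality,

$$\|\pi_j-\bar v(\mu)\|_4\lesssim t_j^\beta,\qquad\|\pi_0\|_4\lesssim[\mu],\qquad\|\pi_j-\pi_{j-1}\|_4\lesssim t_j^\beta\quad(j\ge1). \tag{A.4}$$

The pair contributes $U=\{N(N-1)\}^{-1}\sum_{a\ne b}\Phi(Z_a,Z_b)$, whose conditional mean is $S=\Phi(\pi,\pi)$. Telescoping gives

$$\bar v(\mu)^2-S=\{\bar v(\mu)-\pi_{J_0}\}\bar v(\mu)+\sum_{j=0}^{J_0}(\pi_j-\pi_{j-1})\{\bar v(\mu)-\pi_{j^*}\}.$$

Since $0^*=J_0$, the Cauchy–Schwarz inequality, (A.4) and (A.2) yield

$$\|\bar v(\mu)^2-S\|_2\lesssim[\mu]t_{J_0}^\beta+\sum_{j=1}^{J_0}t_j^\beta(t_{J_0}^\beta+t_{J-j}^\beta)\lesssim[\mu]t_{J_0}^\beta+J2^{-J\beta}t_0^{2\beta}\lesssim\rho_Q[\mu]^2.$$

The average of $\bar v(\mu)^2$ over the pairs has mean $\gamma(\mu,\mu)$ and standard deviation $\lesssim Q^{-1/2}[\mu]^2$. Hence the average of $S$ is within $C\rho_Q[\mu]^2$ of $\gamma(\mu,\mu)$ in $L^2$.

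*(c) The conditional variance.* Given $\mathcal G$ and all the random effects, the variables $U-S$ are centered and independent across pairs. By Hoeffding's variance formula [7], the second moment of their average is at most a constant times

$$\frac{E\,\Phi(\pi,Z_1)^2}{QN}+\frac{E\,\Phi(Z_1,Z_2)^2}{QN^2}. \tag{A.5}$$

For $j\ge-1$ define the nonrandom functions $\bar k_j(u)=t_j^{-d}|\mu|\{s:|s-u|\le t_j\}$. They satisfy

$$\bar k_j\le t_j^{-d},\qquad\int\bar k_j\le2^d,\qquad\bar k_j\le2^d\bar k_{j-1},\qquad|Z_{a,j}|\lesssim\bar k_j(x_a)|y_a|+\bar k_j(x_a')|y_a'|.$$

The vector $\pi$ is independent of $(x_1,x_1')$, and the responses have bounded fourth moments given the covariates. Applying Cauchy–Schwarz given $(x_1,x_1')$, we obtain

$$\|\Phi(\pi,Z_1)\|_2\lesssim\sum_j\|\pi_j-\pi_{j-1}\|_4\,\|\bar k_{j^*}(x_1)\|_2\lesssim[\mu]\,t_{J_0}^{-d/2}.$$

So the first term of (A.5) is $\lesssim[\mu]^2t_{J_0}^{2\beta}\lesssim\rho_Q^2[\mu]^4$.

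For the second term, conditioning on the covariates gives

$$E\,\Phi(Z_1,Z_2)^2\lesssim\iint\Big\{\sum_j\bar k_{j-1}(u)\bar k_{j^*}(u')\Big\}^2du\,du'.$$

For $j\le l$ we have $\int\bar k_{j-1}\bar k_{l-1}\lesssim t_j^{-d}$ and $\int\bar k_{j^*}\bar k_{l^*}\lesssim t_{l^*}^{-d}\le t_{J-l}^{-d}$. The double integral is therefore at most a constant times

$$t_0^{-2d}\sum_{0\le j\le l\le J_0}2^{(J-(l-j))d}\lesssim t_0^{-2d}J2^{Jd}.$$

By (A.2), the second term of (A.5) is $\lesssim t_0^{4\beta}\rho_Q^2\le\rho_Q^2[\mu]^4$. This proves the bound for $\widehat\gamma$.

*(d) Mean and error variance.* Keep $\|\mu\|=1$ and put $\eta_i=m+v_i$. Given $\mathcal G$ and the random effects, $\widehat m(\mu)$ is an average of $2QN$ independent terms. Its expected conditional variance is $\lesssim(QNt_{J_0}^d)^{-1}\lesssim t_{J_0}^{2\beta}$. By (A.3), its conditional mean is within $Ct_{J_0}^\beta$ in $L^2$ of the average of the $\eta_i(\mu)$. That average is within $Q^{-1/2}[\mu]$ of $m(\mu)$. The bound for $\widehat m$ follows.

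Now repeat this argument with $\mu=\delta_s$, with $y_{ij}^2$ in place of $y_{ij}$, and with $\eta_i^2+\sigma^2$ in place of $\eta_i$. The latter process belongs to $\Sigma(\beta,C)$ in $L^2$ by the product rule. We get

$$\|\widehat\tau(s)-m(s)^2-\gamma(s,s)-\sigma^2(s)\|_2\lesssim\rho_Q .$$

As $[\delta_s]\lesssim1$, the bounds for $\widehat m$ and $\widehat\gamma$ complete the proof. ∎

Next consider a family $\mu=(\mu_h)_{h\in H}$ of measures supported on $x$ and the covariates of cluster $i$. Call it *admissible for cluster $i$* if its masses are Lipschitz in $h$ and depend on the data only through these covariates. With $w_h$ the vector of masses at the covariates, put

$$\langle\mu\rangle=\operatorname*{ess\,sup}_{h\in H}\big\{[\mu_h]+[\dot\mu_h]+|w_h|_2+|\dot w_h|_2\big\},$$

where $[\cdot]$ is computed with the measure held fixed. Let $E_i$ denote expectation given the covariates of cluster $i$.

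**Lemma 2.** *Under A1–A3, if $\mu$ and $\mu'$ are admissible for cluster $i$, then*

$$E_i\sup_H|(\widehat C_i-C_i)(\mu_h,\mu_h')|\lesssim\rho_Q\langle\mu\rangle\langle\mu'\rangle,\qquad E_i\sup_H|(\widehat m_i-m)(\mu_h)|\lesssim\rho_Q\langle\mu\rangle.$$

**Proof.** The estimates assigned to cluster $i$ are independent of its covariates, so Lemma 1 applies under $E_i$. Together with $\sum_j|w_jw_j'|\le|w|_2|w'|_2$, it gives both bounds for each fixed $h$. By the Leibniz rule it gives the same bounds for the derivatives, at almost every $h$. Finally, every absolutely continuous $F$ satisfies

$$\sup_H|F|\le|F(h_1)|+\int_{h_1}^{h_2}|\dot F(h)|\,\frac{dh}h, \tag{A.6}$$

and $\log(h_2/h_1)\lesssim1$. ∎

### A.3. Appendix C: the population function

**Proof of Theorem 1.** All bounds in this proof are uniform in $h\in H$. Let $\bar n_i=\#\{j:|x_{ij}-x|\le h_2\}$. Binomial moments give

$$E\sum_i\bar n_i\lesssim nh_1^d,\qquad E\sum_i\bar n_i^2\lesssim(nh_1^d)^2\omega(h_1). \tag{A.7}$$

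*Weights.* Put $\mathbf W_i=n^{-1}\mathbf X_i^t\mathbf D_i^{1/2}\boldsymbol\Omega_i\mathbf D_i^{1/2}$ and $\mathbf c^t=\mathbf e_1^t(\sum_i\mathbf W_i\mathbf X_i)^{-1}$, so that $w_i^t=\mathbf c^t\mathbf W_i$. The absolute column sums of $\boldsymbol\Omega_i$ are bounded. By A4, the columns of $\mathbf W_i$ and $\dot{\mathbf W}_i$ are therefore $O(1/(nh_1^d))$, and at most $\bar n_i$ of them are nonzero. Row $l$ of $\mathbf W_i$ thus defines an admissible family $\mu_{il}$ with $\langle\mu_{il}\rangle\lesssim\bar n_i/(nh_1^d)$, and $\mu_i=\sum_lc_l\mu_{il}$.

By (A.1), the diagonals of the $\boldsymbol\Omega_i$ contribute a matrix $\succeq c\mathbf I$ to $\sum_i\mathbf W_i\mathbf X_i$, with probability tending to one. The other entries contribute a matrix of norm

$$\lesssim(nh_1^d)^{-1}\sum_i\bar n_i(\bar n_i-1)/n_i,$$

which has expectation $O(h_1^d)$. Hence $|\mathbf c|=O_P(1)$ and $\sum|w_{ij}|=O_P(1)$. Lemma 2 and (A.7) now give $V_*-V=O_P(\rho_Q\omega(h_1))$.

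*Bias.* Let $m_2$ be the second order Taylor polynomial of $m$ at $x$. Expand $\widetilde m_1-m_2$ in monomials of $(u-x)/h_0$. Apply (A.1) and (A.7) at the bandwidth $h_0$. In the least squares formula for the coefficients, $m-m_2$ contributes $o_P(h_0^2)$. The terms $v_i(x_{ij})+\varepsilon_{ij}$ are centered and independent across clusters given $\mathcal X$, so they contribute $O_P(\omega(h_0)^{1/2})=o_P(h_0^2)$.

It follows that the Hessian of $\widetilde m_1-m_2$ is $o_P(1)$. The weights reproduce affine functions, so $B=O_P(h_1^2)$ and $B_*-B=o_P(h_1^2)$. This proves the first assertion.

*Ratio.* Since $\sum w_{ij}=1$, the Cauchy–Schwarz inequality gives

$$\sum_{i,j}w_{ij}^2\ge\Big(\sum_i\bar n_i\Big)^{-1},\qquad\sum_i\Big(\sum_jw_{ij}\Big)^2\ge\frac1q.$$

By continuity of $\gamma$ and (A.7),

$$\sum_i\gamma(\mu_i,\mu_i)\ge\gamma(x,x)/q-o(1)\sum_i|w_i|_1^2=\gamma(x,x)/q-o_P(\omega(h_1)).$$

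The additional conditions give $h_1^4\lesssim\omega(h_1)\lesssim(nh_1^d)^{-1}+q^{-1}$. Therefore $\omega(h_1)/V=O_P(1)$, and the second assertion follows. ∎

### A.4. Appendix D: the individual curves

**Proof of Theorem 2.** Write $t=t_0$, and note that $\rho_Q\asymp\rho_q$. Bounds are again uniform in $h$, and the model may vary in $\mathcal P$ with $q$.

*Weights.* Put

$$\mathbf G_i=\sum_jK_h(x_{ij}-x)p_{ij}p_{ij}^t,\qquad\mathbf A_i=(\mathbf G_i+\boldsymbol\Lambda)^{-1},\qquad\mathbf M=\frac1q\sum_i\mathbf A_i\mathbf G_i,$$

and now let $\mathbf W_i$ have columns $K_h(x_{ij}-x)\mathbf A_ip_{ij}$. The normal equations are $\widehat b_i=\mathbf W_i\mathbf y_i-\mathbf A_i\mathbf G_i\widehat\theta$ and $\sum_i\widehat b_i=0$. Using $\mathbf I-\mathbf A_i\mathbf G_i=\mathbf A_i\boldsymbol\Lambda$, we find

$$\widehat\eta_h(x)=\mathbf e_1^t\mathbf W_1\mathbf y_1+\frac1q\,\mathbf c^t\sum_i\mathbf W_i\mathbf y_i,\qquad\mathbf c^t=\mathbf e_1^t\mathbf A_1\boldsymbol\Lambda\mathbf M^{-1}.$$

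Let $\mu_{il}$ be the measure given by row $l$ of $\mathbf W_i$, and let $\mu^0=\mu_{11}-\delta_x$. These families are admissible, and

$$\mu_i=1\{i=1\}\mu^0+\frac1q\sum_lc_l\mu_{il}. \tag{A.8}$$

With $\bar n_i$ as in Appendix C, define

$$\nu_i=\frac{\bar n_i}{Nt^d},\qquad a_i=N\sup_H\|\mathbf A_i\|,\qquad\zeta_i=(1+a_i)^2(1+\nu_i)^2.$$

Every moment of $\nu_i$ is bounded, because $Nt^d\ge1$. We always have $a_i\lesssim N$. By (A.1), $a_i\lesssim1$ outside an event of probability at most $C\exp(-cN^{2\beta/\kappa})$. Thus every moment of $\zeta_i$ is bounded, uniformly in $N$.

We have $\|\dot{\mathbf G}_i\|\lesssim N\nu_i$ and $\dot{\mathbf A}_i=-\mathbf A_i(\dot{\mathbf G}_i+\dot{\boldsymbol\Lambda})\mathbf A_i$. Hence $\|\dot{\mathbf A}_i\|\lesssim a_i^2(1+\nu_i)/N$. The matrices $\mathbf W_i$ and $\dot{\mathbf W}_i$ have at most $\nu_iNt^d$ nonzero columns, each of size $\lesssim(1+a_i)^2(1+\nu_i)/(Nt^d)$. Their rows therefore have $\ell_1$ norm $\lesssim\zeta_i$ and $\ell_2$ norm $\lesssim\zeta_it^\beta$. Together with A6, this gives

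$$\langle\mu_{il}\rangle\lesssim\zeta_i,\qquad\|\mathbf A_i\boldsymbol\Lambda\|+\|\dot{\mathbf A}_i\boldsymbol\Lambda+\mathbf A_i\dot{\boldsymbol\Lambda}\|\lesssim\zeta_it^\beta. \tag{A.9}$$

*The leading contrast.* Write the local polynomial of $v$ at $x$ as $v_x(u)=p((u-x)/h)^t\theta_h$. Both $\theta_h$ and $\dot\theta_h$ are bounded in $L^4$, and

$$v_x(\mu^0)=\mathbf e_1^t(\mathbf A_1\mathbf G_1-\mathbf I)\theta_h=-\mathbf e_1^t\mathbf A_1\boldsymbol\Lambda\theta_h.$$

By (A.9), this expression and its derivative $v_x(\dot\mu^0)$ have $L^4$ norm $\lesssim\zeta_1t^\beta$, with the covariates held fixed. On the window, $\|v(u)-v_x(u)\|_4\lesssim t^\beta$. The same argument applies to $m$. Consequently

$$\langle\mu^0\rangle+|m(\mu^0)|\lesssim\zeta_1t^\beta. \tag{A.10}$$

*The vector $\mathbf c$.* We show that $\|\mathbf M^{-1}\|=O_P(1)$. By passing to subsequences, it suffices to treat two cases.

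- *Case 1: $N\to\infty$.* Then $\|\mathbf I-\mathbf M\|\le q^{-1}\sum_i\|\mathbf A_i\boldsymbol\Lambda\|=O_P(t^\beta)=o_P(1)$.
- *Case 2: $N$ is bounded.* Then $\boldsymbol\Lambda$, $\boldsymbol\Lambda^{-1}$ and $\mathbf F_i=\boldsymbol\Lambda^{-1/2}\mathbf G_i\boldsymbol\Lambda^{-1/2}$ are bounded, so
$$\boldsymbol\Lambda\mathbf A_i\mathbf G_i=\boldsymbol\Lambda^{1/2}(\mathbf I+\mathbf F_i)^{-1}\mathbf F_i\boldsymbol\Lambda^{1/2}\succeq c\,\mathbf G_i.$$
Applying (A.1) to the pooled sample gives $\boldsymbol\Lambda\mathbf M\succeq c'\mathbf I$ with probability tending to one.

It follows that $|\mathbf c|=O_P(t^\beta)$, and hence that

$$\sum_{i\ge2}|w_i|_1^2=O_P(t^{2\beta}/q). \tag{A.11}$$

*Conclusion.* For this target $B=\sum_im(\mu_i)$ and $B_*=\sum_i\widehat m_i(\mu_i)$. Substitute (A.8) into (3.1) and (3.2), and expand by linearity. The coefficients $c_l$ factor out of each term. Equations (A.9) and (A.10), Lemma 2 and Markov's inequality give

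$$B=O_P(t^\beta),\quad B_*-B=O_P(\rho_qt^\beta),\qquad V=O_P(t^{2\beta}),\quad V_*-V=O_P(\rho_qt^{2\beta}).$$

It remains to bound the MSE from below. With the covariates fixed, $v(x)=\sum_jw_{1j}v(x_{1j})-v(\mu_1)$. Since $\mathrm{MSE}\ge\|v(\mu_1)\|_2^2+|w_1|_2^2/L$,

$$L^{-1/2}\le\|v(x)\|_2\le\|v(\mu_1)\|_2+L\bar n_1^{1/2}|w_1|_2\lesssim(1+\bar n_1)^{1/2}\,\mathrm{MSE}^{1/2}.$$

As $\bar n_1=\nu_1t^{-2\beta}$, we get $1/\mathrm{MSE}=O_P(t^{-2\beta})$. The theorem follows. ∎

**Proof of Corollary 1.** If $\sup_H|\mathrm{MSE}_*/\mathrm{MSE}-1|\le\delta<1$, then

$$\mathrm{MSE}(\widehat h)\le\frac{1+\delta}{1-\delta}\min_H\mathrm{MSE}.$$

This proves the first assertion. For the second, note that $\widehat h$ does not use $\mathbf y_1$, since cluster 1 lies in neither training set. The conditional risk is therefore the value at $\widehat h$ of

$$(B+\mathbf c^tY)^2+C_1(\mu_1,\mu_1),\qquad Y=\frac1q\sum_{i\ge2}\mathbf W_i\{\mathbf y_i-E(\mathbf y_i\mid\mathcal X)\}.$$

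The summands in $Y$ are independent and centered, with bounded second moments. The same holds for $\dot Y$. By (A.6), $\sup_H|Y|=O_P(q^{-1/2})$. Also $\sum_{i\ge2}C_i(\mu_i,\mu_i)=O_P(t^{2\beta}/q)$ by (A.11). The conditional risk thus differs from $\mathrm{MSE}(\widehat h)$ by $O_P(t^{2\beta}q^{-1/2})$, and Theorem 2 completes the proof. ∎

### A.5. Appendix E: the lower bound

**Proof of Theorem 3.** The last assertion follows from Theorem 2 and (A.11). For the bound we use Le Cam's two-point method [16, Chapter 2]. In one model the components of $v$ at different scales are independent. In the other, the scales $j$ and $J-j$ are correlated.

*(a) Two models.* Define $J$ with $Q=q$, and let $\mathcal J$ be the set of integers in $[J/3,2J/3]$. Take a smooth $\psi$ with $0\le\psi\le1$, equal to $1$ for $|u|\le1/2$ and to $0$ for $|u|\ge1$. For a small constant $a>0$, put

$$g_j(u)=t_j^\beta\psi\Big(\frac{u-x}{t_j}\Big),\qquad\Delta(s,u)=a^2\sum_{j\in\mathcal J}g_j(s)g_{J-j}(u).$$

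Let $\boldsymbol\Pi$ be the permutation matrix of $j\mapsto J-j$ on $\mathcal J$. It is symmetric with eigenvalues $\pm1$. For $\vartheta\in\{0,1\}$, let $P_\vartheta$ have $m=0$, $f=1$, conditionally Gaussian errors with variance $1-\vartheta\Delta(u,u)$, and

$$v=\xi+aT_\vartheta,\qquad T_\vartheta=\sum_{j\in\mathcal J}\xi_jg_j,\qquad(\xi_j)\sim\mathcal N(0,\mathbf I+\vartheta\boldsymbol\Pi).$$

Here $\xi$ is an independent standard normal variable. The two covariance functions differ by $\Delta$.

We check that $T_\vartheta\in\Sigma(\beta,C)$ in $L^4$. Its derivatives of order at most $r$ are bounded, since $\sum_jt_j^{\beta-r}\lesssim1$. If $\beta<r+1$, the increments of its $r$th derivatives over a distance $\delta$ have norm

$$\lesssim\sum_jt_j^{\beta-r}\min(1,\delta/t_j)\lesssim\delta^{\beta-r}.$$

If $\beta=r+1$, the derivatives of order $r+1$ of the $g_j$ are uniformly bounded and vanish outside the disjoint shells $t_j/2<|u-x|<t_j$. In both cases Taylor's formula gives the claim.

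By the product rule, $\Delta(u,u)=a^2\{ET_1(u)^2-ET_0(u)^2\}$ belongs to $\Sigma(\beta,Ca^2)$. Since $\|\xi\|_4<2\le L$, both models lie in $\mathcal P$ for small $a$, with error variances in $[1/2,1]$.

*(b) The models are close.* Given the covariates, $\mathbf y_i$ is centered Gaussian with covariance $\mathbf V_0\succeq\mathbf I$ or $\mathbf V_1\succeq\mathbf I/2$. The difference $\mathbf D=\mathbf V_1-\mathbf V_0$ has zero diagonal and off-diagonal entries $\Delta(x_{ij},x_{il})$. The sum of the two Kullback–Leibler divergences between these laws is

$$\tfrac12\mathrm{tr}(\mathbf V_0^{-1}\mathbf D\mathbf V_1^{-1}\mathbf D)\le\mathrm{tr}(\mathbf D^2).$$

Moreover,

$$\iint\Delta^2\lesssim a^4t_0^{4\beta}2^{-2J\beta}\sum_{j,l\in\mathcal J}\min(t_j,t_l)^d\min(t_{J-j},t_{J-l})^d.$$

Each summand equals $t_0^{2d}2^{-(J+|j-l|)d}$. The right side is therefore $\lesssim a^4N^{-2}J2^{-J\kappa}\lesssim a^4/(qN^2)$. Summing over clusters,

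$$\mathrm{KL}(P_1,P_0)\le\sum_in_i^2\iint\Delta^2\lesssim a^4.$$

By Pinsker's inequality we can fix $a$ so that the total variation distance between the laws of the data is at most $1/4$.

*(c) Their mean squared errors are far apart.* Let $R_\vartheta$ be the MSE under $P_\vartheta$. Both are functions of $\mathcal X$, which has the same law in the two models. By (3.1),

$$R_1-R_0=\Delta(x,x)-2\sum_jw_{1j}\Delta(x,x_{1j})+\sum_i\sum_{j\ne l}w_{ij}w_{il}\Delta(x_{ij},x_{il}).$$

We have $0\le\Delta\le\Delta(x,x)$, and by (A.2),

$$\Delta(x,x)=a^2|\mathcal J|2^{-J\beta}t_0^{2\beta}\asymp\rho_qt_0^{2\beta}.$$

Also, $\Delta$ vanishes unless both arguments lie in $\mathcal U=\{u:|u-x|\le t_02^{-J/3}\}$. Put $\alpha=\sum_j|w_{1j}|1\{x_{1j}\in\mathcal U\}$. Since $|w_1|_2^2\le R_0=O_P(t_0^{2\beta})$,

$$\alpha^2\le|w_1|_2^2\,\#\{j:x_{1j}\in\mathcal U\}=O_P(t_0^{2\beta}Nt_0^d2^{-Jd/3})=O_P(2^{-Jd/3}).$$

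Together with (3.3), this gives

$$R_1-R_0\ge\Delta(x,x)\Big(1-2\alpha-\alpha^2-\sum_{i\ge2}|w_i|_1^2\Big)=\Delta(x,x)(1-o_P(1)).$$

Since $R_0+R_1=O_P(t_0^{2\beta})$, there is $c>0$ such that the event

$$\mathcal E=\{R_1-R_0\ge c\rho_q(R_0+R_1)\}$$

has probability at least $3/4$ for large $q$.

Let $\mathcal F_\vartheta=\{|\widehat R/R_\vartheta-1|\ge c\rho_q\}$. The triangle inequality gives $\mathcal E\subset\mathcal F_0\cup\mathcal F_1$. Therefore

$$P_0(\mathcal F_0)+P_1(\mathcal F_1)\ge P_0(\mathcal E)-\tfrac14\ge\tfrac12,$$

and one of the two probabilities is at least $1/4$. ∎

The standard probability inequalities used above can be found in [13,16].

## References

[1] T.T. Cai, M. Yuan, Nonparametric covariance function estimation for functional and longitudinal data, Technical report, 2010.

[2] S. Golovkine, N. Klutchnikoff, V. Patilea, Learning the smoothness of noisy curves with application to online curve estimation, arXiv:2009.03652, 2020.

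[3] W. González Manteiga, M.J. Lombardía, M.D. Martínez Miranda, S. Sperlich, Kernel smoothers and bootstrapping for semiparametric mixed effects models, Journal of Multivariate Analysis 114 (2013) 288–302.

[4] N. Gupta, B.K. Sriperumbudur, Minimax optimal estimation of mean and covariance functions with spectral regularization, arXiv:2603.18311, 2026.

[5] P. Hall, T. Maiti, Nonparametric estimation of mean-squared prediction error in nested-error regression models, Annals of Statistics 34 (2006) 1733–1750.

[6] W. Härdle, J.S. Marron, Bootstrap simultaneous error bars for nonparametric regression, Annals of Statistics 19 (1991) 778–796.

[7] W. Hoeffding, A class of statistics with asymptotically normal distribution, Annals of Mathematical Statistics 19 (1948) 293–325.

[8] X. Lin, R.J. Carroll, Nonparametric function estimation for clustered data when the predictor is measured without/with error, Journal of the American Statistical Association 95 (2000) 520–534.

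[9] M.H. Neumann, Multivariate wavelet thresholding in anisotropic function spaces, Statistica Sinica 10 (2000) 399–431.

[10] C. Noack, T. Olma, C. Rothe, Inference in regression discontinuity designs with clustered data, arXiv:2603.18870, 2026.

[11] J. Opsomer, G. Claeskens, M.G. Ranalli, G. Kauermann, F.J. Breidt, Nonparametric small area estimation using penalized spline regression, Journal of the Royal Statistical Society B 70 (2008) 265–286.

[12] J.G. Park, H. Wu, Backfitting and local likelihood methods for nonparametric mixed-effects models with longitudinal data, Journal of Statistical Planning and Inference 136 (2006) 3760–3782.

[13] R.J. Serfling, Approximation Theorems of Mathematical Statistics, Wiley, New York, 1980.

[14] Y. Shimizu, Nonparametric regression under cluster sampling, arXiv:2403.04766, 2024.

[15] S.A. Smolyak, Quadrature and interpolation formulas for tensor products of certain classes of functions, Soviet Mathematics Doklady 4 (1963) 240–243.

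[16] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[17] S. Yan, F. Yao, Functional principal component analysis: minimax optimality from sparse to dense designs and beyond, arXiv:2611.24228, 2026.

[18] H. Wu, J.T. Zhang, Local polynomial mixed-effects models for longitudinal data, Journal of the American Statistical Association 97 (2002) 883–897.

[19] F. Yao, H.-G. Müller, J.-L. Wang, Functional data analysis for sparse longitudinal data, Journal of the American Statistical Association 100 (2005) 577–590.

[20] X. Zhang, J.-L. Wang, From sparse to dense functional data and beyond, Annals of Statistics 44 (2016) 2281–2321.
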